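\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumptionalt}{Assumption}
\newenvironment{assumptionp}[1]{\renewcommand\theassumptionalt{#1}\assumptionalt}{\endassumptionalt}

\newcommand{\fS}{\mathcal{S}}
\newcommand{\fA}{\mathcal{A}}
\newcommand{\fB}{\mathcal{B}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fZ}{\mathcal{Z}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{Linear $Q$-Learning Stays within $\fO(1/(1-\gamma))$:\\
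Sharp Radius and Convergence Rates for the Bounded Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$Q$-learning with linear function approximation converges to a bounded set when its behavior policy is close enough to greedy \citep{meyn2024,liu2025}. The known radius of this set is inversely proportional to the smallest eigenvalue of a stationary feature covariance. It can therefore be arbitrarily large even when the features, the rewards, and the discount factor are fixed. This paper determines the worst-case radius up to a factor $2^{\fO(d)}$, where $d$ is the number of features. For the exploration rates of those works and $\gamma\ge1/2$, the radius is $\Theta(1)^d\,C_r/(\Delta(1-\gamma))$. Here $C_r$ bounds the rewards and $\Delta$ is the smallest nonzero determinant formed from the features and their differences. The transition kernel does not appear, and the horizon enters linearly, as in the tabular case. For learning rates $\alpha_t\asymp t^{-\nu}$ with $\nu<1$, we also show that every moment of the distance to this ball decays as $\exp(-c/\alpha_t)$ with an absolute constant $c$. No bounded set admits a faster order in general, and earlier rates were at best polynomial. The proofs rest on a norm built from the feature differences and on a maximal inequality for the largest of finitely many Lyapunov processes.
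\end{abstract}

\section{Introduction}
Many reinforcement learning methods descend from $Q$-learning \citep{watkins1992}. With a lookup table, the scale of its iterates is easy to describe. If the rewards are bounded by $C_r$, then estimates that start in $[-C_r/(1-\gamma),C_r/(1-\gamma)]$ stay there, whatever the transition kernel is. With linear function approximation, the iterates can diverge \citep{baird1995}.

\citet{meyn2024} shows that an $\epsilon$-softmax behavior policy with an adaptive temperature keeps linear $Q$-learning bounded almost surely. For that policy, Theorem~1 of \citet{liu2025} bounds $\E[\norm{w_t}^2]$ by a decaying term plus a constant, and \citet{liu2026} add almost sure, high probability, and $L^p$ rates. These results leave the size of the bounded set open. The radius in \citet{liu2025} is at least of order $C_r/((1-\gamma)\lambda)$, where $\lambda$ is the smallest eigenvalue of the stationary feature covariance over all the behavior policies. Since $\lambda$ can tend to zero as a state becomes hard to reach, this radius has no finite supremum over transition kernels, even for tabular features.

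We give \textbf{a radius that is free of the transition kernel and linear in $1/(1-\gamma)$, together with a matching lower bound}. The features enter through one determinant $\Delta$, and the two bounds agree up to a factor $2^{\fO(d)}$. The determinant must involve differences of features. We exhibit well-conditioned features in $\R^2$ for which the weights converge to a point of norm at least $C_r(1-\gamma)^{-3/2}$. We also obtain \textbf{the optimal order of the convergence rate to the bounded set} for $\nu<1$. The algorithm is unmodified, and our results contain Theorem~1 of \citet{liu2025}. Table~\ref{tbl} gives a comparison.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c|c|l}
\toprule
& Kernel-free radius & Sharp radius & $\nu$ & Guarantee\\\midrule
\citet{meyn2024} & & & $(1/2,1]$ & asymptotic\\
\citet{liu2025} & & & $(1/2,1]$ & rate for $\E[\norm{w_t}^2]$\\
\citet{liu2026} & & & $(2/3,1]$ & distance: at best polynomial\\
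Theorems~\ref{thm:radius}--\ref{thm:lowrate} & \checkmark & \checkmark & $(0,1]$ & distance: $e^{-\Theta(t^\nu)}$ for $\nu<1$\\\bottomrule
\end{tabular}
\caption{\label{tbl}Analyses of unmodified linear $Q$-learning with $\alpha_t\asymp t^{-\nu}$. ``Sharp radius'' means that a lower bound matches up to $2^{\fO(d)}$. ``Distance'' is the distance from $w_t$ to the bounded set. The concentration and $L^p$ bounds of \citet{liu2026} use a separate learning rate with a logarithmic factor.}
\end{table}

The Euclidean norm is poorly suited to a kernel-free bound, because a large weight on a rarely seen feature produces almost no drift. We use \textbf{a norm adapted to the features and their differences}. It is a maximum of finitely many seminorms, and we control it with a general maximal inequality that requires no mixing.

\section{Background}
\textbf{Notations.} We write $\norm{\cdot}$ for the Euclidean norm, $\dist$ for the Euclidean distance, $\I$ for the indicator function, and $z_+\doteq\max\{z,0\}$. For a subspace $U$, the orthogonal projection onto $U^\perp$ is $P_U^\perp$. We set $\alpha_{n:t}\doteq\sum_{k=n}^{t-1}\alpha_k$.

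We work with a Markov decision process (MDP) with finite state and action sets $\fS$ and $\fA$, a kernel $p(s'|s,a)$, and a discount factor $\gamma\in[0,1)$. The rewards $R_{t+1}=r(S_t,A_t)$ satisfy $|r|\le C_r$ for some $C_r>0$. The $\sigma$-field $\fF_t$ contains the history up to and including $S_t$. We write $\E_t$ and $\Pb_t$ for conditioning on it. Given $\fF_t$, the action $A_t$ has distribution $\mu_t$.

\textbf{Linear $Q$-Learning.} Let $x:\fS\times\fA\to\R^d$ be the features. Put $x_t\doteq x(S_t,A_t)$ and $V(w,s)\doteq\max_a x(s,a)^\top w$. From a deterministic $w_0$, the algorithm iterates
\begin{equation}\label{eq:q}
w_{t+1}=w_t+\alpha_t\delta_tx_t,\qquad \delta_t\doteq R_{t+1}+\gamma V(w_t,S_{t+1})-x_t^\top w_t .
\end{equation}
The behavior policy of \citet{liu2025}, which is due to \citet{meyn2024}, is
\begin{equation}\label{eq:tamed}
\mu_t(a)=\frac{\epsilon}{|\fA|}+(1-\epsilon)\frac{\exp(\kappa_{w_t}x(S_t,a)^\top w_t)}{\sum_{a'}\exp(\kappa_{w_t}x(S_t,a')^\top w_t)},\qquad \kappa_w\doteq\frac{\kappa_0}{\max\{1,\norm w\}},
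\end{equation}
where $\kappa_0$ is large and
\begin{equation}\label{eq:oldeps}
0<\epsilon<\frac{(1-\gamma)^2}{(1-\gamma)^2+\gamma^2}.
\end{equation}

\section{Main Results}
\begin{assumption}\label{asp:x}
The features span $\R^d$ and satisfy $\norm{x(s,a)}\le1$.
\end{assumption}
This is a normalization. The component of $w_t$ orthogonal to the features is never updated, and replacing $(x,w_t,\alpha_t)$ by $(x/C,Cw_t,C^2\alpha_t)$ preserves \eqref{eq:q}. We define
\begin{align*}
\fZ&\doteq\{x(s,a)\}_{s,a}\cup\{x(s,a)-x(s',a')\}_{s,a,s',a'},\\
\Delta&\doteq\min\{|\det(z_1,\dots,z_d)| : z_1,\dots,z_d\in\fZ\text{ are linearly independent}\}.
\end{align*}
For example, if all feature coordinates are integer multiples of $1/\Lambda$, then $\Delta\ge\Lambda^{-d}$, however many states there are. For $\epsilon\in[0,1-\gamma^2)$ we further define
\[
\vartheta\doteq1-\frac{\epsilon}{1-\gamma^2},\qquad K\doteq\frac{41}{\vartheta},\qquad \chi\doteq\frac{K^d}{\Delta}.
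\]
\begin{assumption}\label{asp:mu}
There are constants $\epsilon\in[0,1-\gamma^2)$ and $b\ge0$ such that $\mu_t=(1-\epsilon)\pi_t+\epsilon\pi_t'$ for all $t$, where $\pi_t$ and $\pi_t'$ are $\fF_t$-measurable distributions and
\[
\sum_a\pi_t(a)\big(V(w_t,S_t)-x(S_t,a)^\top w_t\big)\le b+\frac{1-\gamma}{\chi}\norm{w_t}.
\]
\end{assumption}
The policy \eqref{eq:tamed} satisfies this with $b=(1-\gamma)/\chi$ once $\kappa_0\ge\chi\ln|\fA|/(1-\gamma)$. The range \eqref{eq:oldeps} lies inside $[0,1-\gamma^2)$, and it gives $\vartheta\ge1/3$ when $\gamma\ge1/2$. These facts are checked in Lemma~\ref{lem:check}. The $\epsilon$-greedy policy is covered with $b=0$.

\begin{assumptionp}{LR}\label{asp:lr}
We have $\alpha_t=\alpha/(t+t_0)^\nu$ with $\nu\in(0,1]$ and $\alpha,t_0>0$.
\end{assumptionp}

The kernel enters our bounds through one number, which affects only the transient phase. Let $H\in[1,\infty]$ be the smallest constant such that, for every $t$ and every proper subspace $U$ of $\R^d$,
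\begin{equation}\label{eq:H}
\E_t\big[\min\{k\ge1: x_{t+k-1}\notin U\}\big]\le H\quad\text{a.s.}
\end{equation}
In the setting of \citet{liu2025}, $H$ is finite (Lemma~\ref{lem:check}). With the convention $1/\infty=0$, we set
\[
B\doteq\frac{\chi\,(C_r+b)}{1-\gamma}=\Big(\frac{41}{\vartheta}\Big)^d\frac{C_r+b}{\Delta(1-\gamma)},\qquad \beta\doteq\frac{1-\gamma}{\chi^2H}.
\]

\begin{theorem}[Radius of the Bounded Set]\label{thm:radius}
Under Assumptions~\ref{asp:x}, \ref{asp:mu}, and \ref{asp:lr}, there is a constant $T$, depending only on the features and on $\gamma,\epsilon,\alpha,\nu$, for which the following hold.\\
(1) For every $n\ge0$ with $n+t_0\ge T$ and every $y\ge1$,
\[
\Pb_n\Big(\exists t\ge n:\ \norm{w_t}>2y\max\big\{B,\ e^{-\beta\alpha_{n:t}}\norm{w_n}\big\}\Big)\le y^{-\vartheta/(150\alpha_n)}.
\]
(2) If $t_0\ge T$, then for every $t\ge0$,
\[
\E\Big[\sup_{k\ge t}\norm{w_k}^2\Big]\le8e^{-2\beta\alpha_{0:t}}\norm{w_0}^2+8B^2 .
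\]
\end{theorem}
We prove Theorem~\ref{thm:radius} in Section~\ref{sec:radius}. The factor $e^{-2\beta\alpha_{0:t}}$ is $\fO((t+t_0)^{-2\beta\alpha})$ for $\nu=1$ and $\fO(\exp(-\frac{2\beta\alpha}{1-\nu}(t+t_0)^{1-\nu}))$ for $\nu<1$. Part (2) thus gives both cases of Theorem~1 of \citet{liu2025}. Their kernel-dependent additive constants become $8B^2$, where $B=\chi C_r/(1-\gamma)+1$ for the policy \eqref{eq:tamed}. The thresholds on $\kappa_0$ and $t_0$ are now kernel-free as well.

\begin{theorem}[Convergence Rate to the Bounded Set]\label{thm:rate}
Suppose that Assumptions~\ref{asp:x}, \ref{asp:mu}, and \ref{asp:lr} hold and that $H<\infty$. Put $\fB\doteq\{w:\norm w\le4B\}$ and $\Xi_t\doteq\sup_{k\ge t}\dist(w_k,\fB)$. For every $w_0$, $t_0>0$, and $p\ge1$, the following hold for all sufficiently large $t$.\\
(1) If $\nu<1$, then $\Pb(\Xi_t>0)+\E[\Xi_t^p]\le\exp(-\vartheta/(500\alpha_t))$.\\
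(2) If $\nu=1$, then $\Pb(\Xi_t>0)+\E[\Xi_t^p]\le\exp(-c\,t^{\beta/(2+\beta)})$ for some constant $c>0$.\\
In particular, almost surely, $w_t\in\fB$ for all but finitely many $t$.
\end{theorem}
We prove Theorem~\ref{thm:rate} in Section~\ref{sec:rate}. The exponent in (1) depends on neither the kernel nor the features. They affect only the time from which the bound holds. We next turn to lower bounds.

\begin{theorem}[Lower Bounds on the Radius]\label{thm:lowradius}
Let Assumption~\ref{asp:lr} hold with $\nu>1/2$. In each case below, there is an MDP, irreducible and aperiodic under every policy, with features satisfying Assumption~\ref{asp:x}, such that $w_t\to w_\infty$ a.s.\ for every $w_0$ and every behavior policy.\\
(1) For any $d\ge1$, $\gamma\in(0,1)$, and integer $\Lambda\ge1$, one can have $\Delta=\Lambda^{-d}$ and
\[
\norm{w_\infty}\ge\max_{s,a}x(s,a)^\top w_\infty\ge\gamma^d\frac{C_r}{\Delta(1-\gamma)}.
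\]
(2) For $d=2$ and any $\gamma\in[3/4,1)$, one can have $\norm{w_\infty}\ge C_r(1-\gamma)^{-3/2}$, although any two distinct feature vectors have a determinant of absolute value at least $1/8$.
\end{theorem}
We prove Theorem~\ref{thm:lowradius} in Section~\ref{sec:lowradius}. Take $\gamma\ge1/2$, $\epsilon$ as in \eqref{eq:oldeps}, and $b\le C_r$. By Theorems~\ref{thm:rate} and~\ref{thm:lowradius}(1), the smallest radius $B_*$ of a ball around the origin that attracts the iterates in all irreducible MDPs with $\Delta\ge\Lambda^{-d}$ satisfies
\[
(\Lambda/2)^d\,\frac{C_r}{1-\gamma}\ \le\ B_*\ \le\ 8\,(123\Lambda)^d\,\frac{C_r}{1-\gamma}.
\]
Theorem~\ref{thm:lowradius}(2) shows that our upper bounds would be false if the differences were removed from $\fZ$.

\begin{theorem}[Lower Bounds on the Rate]\label{thm:lowrate}
Let $\gamma,\epsilon\in(0,1)$, and let Assumption~\ref{asp:lr} hold with $\alpha_0\le1$. There is an instance with one state, two actions, and $d=1$ with the following property. If $\mu_t(a)\ge\epsilon/2$ for all $t$ and $a$, then for every bounded set $\fB'$ there is a constant $C$ such that, for all sufficiently large $t$,
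\[
\Pb\big(\dist(w_t,\fB')\ge1\big)\ge
\begin{cases}
\exp(-C/\alpha_t)&\text{if }\nu<1,\\
\exp(-Ct^{\zeta})&\text{if }\nu=1,
\end{cases}
\qquad\text{where }\zeta\doteq\frac{1-\gamma}{(1-\gamma/2)^2}<1.
\]
\end{theorem}
We prove Theorem~\ref{thm:lowrate} in Section~\ref{sec:lowrate}. For $\nu<1$, it matches Theorem~\ref{thm:rate} up to the constant in the exponent. For $\nu=1$, it shows that a stretched exponential is unavoidable, but the two powers of $t$ do not match.

\begin{remark}
The radius is sharp in the worst-case sense. On a particular MDP with large $d$ and a well-conditioned stationary covariance, the eigenvalue-based radius, transient rate, and thresholds of \citet{liu2025} can be better than ours.
\end{remark}

\textbf{Maxima of Lyapunov Processes.} The upper bounds come from the following general result. Fix a time $n$. For $i=1,\dots,N$, let $\{L_t^i\}_{t\ge n}$ be an adapted real process and let $J_t^i\in\fF_{t+1}$ be events. For a constant $L_{\min}>0$, put
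\[
L_t\doteq\max\{L_{\min},L_t^1,\dots,L_t^N\}.
\]
The assumptions below are imposed for all $i$ and all $t\ge n$, with constants $\omega\in(0,1)$, $c\in(0,1]$, $C>0$, $c'\in(0,C/2]$, and $H\in[1,\infty]$.
\begin{assumptionp}{A1}\label{A1}
$L_{t+1}^i\le L_t^i+\frac\omega2L_t$.
\end{assumptionp}
\begin{assumptionp}{A2}\label{A2}
On the event $\{L_t^i\ge(1-\omega)L_t\}$, the variable $\xi\doteq(L_{t+1}^i-L_t^i)/(\alpha_tL_t^i)$ satisfies
\[
|\xi|\le C,\qquad \E_t[\xi]\le-c\,\E_t|\xi|-c'\,\Pb_t(J_t^i).
\]
\end{assumptionp}
\begin{assumptionp}{A3}\label{A3}
The waiting time $T_t^i\doteq\min\{k\ge1:J_{t+k-1}^i\text{ occurs}\}$ satisfies $\E_t[T_t^i]\le H$.
\end{assumptionp}
Assumption~\ref{A2} concerns a process only while it is nearly the largest. It allows that process to stand still for an arbitrarily long time, because the required drift is proportional to the expected movement. This is what removes the mixing time from the analysis.

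\begin{theorem}\label{thm:max}
Suppose that Assumptions~\ref{A1}--\ref{A3} hold, and put $\theta\doteq c/(2C)$. Let $\{\alpha_t\}$ be positive and nonincreasing, with $\sum_{t\ge n}e^{-\omega\theta/(2\alpha_t)}\le1/(8N)$. Then for all $y\ge1$,
\[
\Pb_n\Big(\exists t\ge n:\ L_t>y\max\big\{L_{\min},\ e^{-c'\alpha_{n:t}/(2H)}L_n\big\}\Big)\le6N\,y^{-\theta/\alpha_n}.
\]
\end{theorem}
We prove Theorem~\ref{thm:max} in Section~\ref{sec:max}.

\section{Related Works}
The closest works are \citet{meyn2024}, \citet{liu2025}, and \citet{liu2026}. The insight that near-greedy behavior makes \eqref{eq:q} dissipative is due to \citet{meyn2024}, who builds on the on-policy analysis of \citet{tsitsiklis1997}. All three works average the update under a stationary distribution, which is where the eigenvalue $\lambda$ enters. We use no stationary distribution. \citet{mehta2026} show that the projected Bellman equation can have several solutions even when the optimal action value function is representable. A set is therefore the natural object to study.

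For policy evaluation, \citet{lee2025} bound the iterates of unprojected TD without using $\lambda$. Their bound involves the norm of the TD fixed point, which depends on the kernel. \citet{ollivier2018} and \citet{liu2021} split the stationary TD drift into a Dirichlet form and a term of order $1-\gamma$. Our Lemma~\ref{lem:drift} uses a one-step analogue of that splitting. Adding a correction of order $\alpha_t$ to a Lyapunov function is the perturbed Lyapunov method; see \citet{kushner2003}.

Bounds that depend only on a finite set of vectors are classical for the perceptron \citep{block1970,amaldi2005} and for successive projections onto affine subspaces \citep{aharoni1984,meshulam1996}. From this literature we borrow the idea of working through the subspaces spanned by the data. Those iterations do not bootstrap, whereas an update of \eqref{eq:q} can enlarge an arbitrarily large weight by a factor $1+\Theta(\alpha_t)$. Theorem~\ref{thm:lowradius}(2) also shows that the conditioning of the vectors alone does not give an $\fO(1/(1-\gamma))$ bound here.

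The proof of Theorem~\ref{thm:max} is an exponential drift argument in the tradition of \citet{hajek1982}. For contractive stochastic approximation with multiplicative noise, \citet{chen2025} and \citet{agrawal2026} prove maximal concentration bounds and give worst-case examples. Forcing a run of expanding updates, as we do for Theorem~\ref{thm:lowrate}, is a familiar device from that line of work. The example in Theorem~\ref{thm:lowradius}(1) chains together copies of the two-state extrapolation example of \citet{tsitsiklis1996}.

\section{Proofs of the Main Results}
\subsection{Proof of Theorem~\ref{thm:max}}\label{sec:max}
\begin{proof}
Put $\lambda_t\doteq\theta/\alpha_t$, $\kappa\doteq\theta c'\le c/4$, and $\bar L_t\doteq\max\{L_{\min},e^{-c'\alpha_{n:t}/(2H)}L_n\}$. Then $\bar L_n=L_n$ and
\begin{equation}\label{eq:env}
\bar L_{t+1}^{-\lambda_t}\le e^{\kappa/(2H)}\bar L_t^{-\lambda_t}\le2\bar L_t^{-\lambda_t}.
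\end{equation}
Let $h_t^i\doteq\E_t[T_t^i]/H\in[0,1]$ if $H<\infty$, and $h_t^i\doteq0$ otherwise. We have
\begin{equation}\label{eq:h}
\E_t[h_{t+1}^i]\le h_t^i-1/H+\Pb_t(J_t^i).
\end{equation}
For $H<\infty$ this follows from $T_t^i=1+(1-\I\{J_t^i\})T_{t+1}^i$, and for $H=\infty$ it is trivial. For $\lambda>0$, define
\[
M_t(\lambda)\doteq y^{-\lambda}+\sum_{i=1}^N(1+\kappa h_t^i)\Big(\frac{(L_t^i)_+}{y\bar L_t}\Big)^{\lambda}.
\]
Since $L_t$ equals either some $L_t^i$ or $L_{\min}\le\bar L_t$, we have
\begin{equation}\label{eq:dom}
\big(L_t/(y\bar L_t)\big)^\lambda\le M_t(\lambda).
\end{equation}
We bound the $i$-th summand of $M_{t+1}(\lambda_t)$ in two cases.

\textbf{Case 1: $L_t^i\ge(1-\omega)L_t$.} Here $(L_{t+1}^i)_+^{\lambda_t}\le(L_t^i)^{\lambda_t}e^{\theta\xi}$. As $|\theta\xi|\le c/2\le1/2$, we have both $e^{\theta\xi}\le1+\theta\xi+\frac c2\theta|\xi|$ and $e^{\theta\xi}\le1+2\theta|\xi|$. Using $2\kappa\le c/2$, and then Assumption~\ref{A2} and \eqref{eq:h}, we obtain
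\begin{align*}
\E_t\big[e^{\theta\xi}(1+\kappa h_{t+1}^i)\big]
&\le1+\theta\big(\E_t[\xi]+c\,\E_t|\xi|\big)+\kappa\E_t[h_{t+1}^i]\\
&\le1+\kappa h_t^i-\kappa/H\ \le\ (1+\kappa h_t^i)e^{-\kappa/(2H)}.
\end{align*}
By \eqref{eq:env}, the conditional mean of this summand is at most the $i$-th summand of $M_t(\lambda_t)$.

\textbf{Case 2: $L_t^i<(1-\omega)L_t$.} Assumption~\ref{A1} gives $L_{t+1}^i\le(1-\omega/2)L_t$. By \eqref{eq:env} and \eqref{eq:dom}, the summand is at most $4e^{-\omega\lambda_t/2}M_t(\lambda_t)$.

The two cases give $\E_t[M_{t+1}(\lambda_t)]\le(1+4Ne^{-\omega\lambda_t/2})M_t(\lambda_t)$. Let $\tau$ be the first $t\ge n$ with $L_t>y\bar L_t$, and put $\hat M_t\doteq M_t(\lambda_{t-1})$, where $\lambda_{n-1}$ is read as $\lambda_n$. On $\{\tau>t\}$, every base in $M_t(\cdot)$ lies in $[0,1]$. Since $\lambda_t\ge\lambda_{t-1}$, we have $M_t(\lambda_t)\le\hat M_t$ on that event. Consequently, for all $t\ge n$,
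\[
\E_n[\hat M_{t\wedge\tau}]\le\hat M_n\prod_{k\ge n}\big(1+4Ne^{-\omega\lambda_k/2}\big)\le(2N+1)y^{-\lambda_n}e^{1/2}\le6Ny^{-\lambda_n}.
\]
By \eqref{eq:dom}, $\hat M_\tau\ge1$ on $\{\tau<\infty\}$. Hence $\Pb_n(\tau\le t)\le6Ny^{-\lambda_n}$, and we let $t\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:radius}}\label{sec:radius}
\begin{proof}
We first construct the norm. A \emph{flat} is a subspace spanned by a subset of $\fZ$. For a flat $U$, let $\Delta(U)$ be the smallest $(\dim U)$-dimensional volume of a parallelotope spanned by a basis of $U$ taken from $\fZ$, with $\Delta(\{0\})\doteq1$. Define
\[
\rho_U\doteq\frac{K^{\dim U}}{\chi\,\Delta(U)},\qquad
\norm w_X^2\doteq\max_{\text{flats }U\ne\R^d}\frac{\norm{P_U^\perp w}^2}{1-\rho_U^2}.
\]
We call a proper flat $U$ \emph{active} at $w$ if $\norm{P_U^\perp w}^2\ge(1-\rho_U^2-\chi^{-2})\norm w_X^2$.

\begin{lemma}\label{lem:geo}
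(i) Every proper flat satisfies $1/\chi\le\rho_U\le1/20$. Hence $\norm w^2\le\norm w_X^2\le1.01\norm w^2$.\\
(ii) Let $U$ be active at $w$, and put $u\doteq P_U^\perp w$ and $m\doteq\rho_U\norm w_X$. Then
\[
\norm{w-u}\le m,\qquad |z^\top u|\ge40m/\vartheta\quad\text{for all }z\in\fZ\setminus U.
\]
\end{lemma}
This is proved in Section~\ref{pf:geo}. It says that under $u$, each action value and each difference of two action values is either zero or much larger than $\norm{w-u}$.

We next introduce a correction that credits the current step with the dissipation to come at the next state:
\[
\phi_U(w,s)\doteq\gamma^2\Big(\tfrac12V(P_U^\perp w,s)^2-V(P_U^\perp w,s)\,V(w,s)\Big).
\]
For fixed $t$ and $U$, we use the shorthand
\begin{gather*}
\sigma\doteq1-\gamma^2,\quad u\doteq P_U^\perp w_t,\quad q\doteq x_t^\top u,\quad v\doteq V(u,S_t),\quad v'\doteq V(u,S_{t+1}),\quad\psi\doteq q-\gamma v',\\
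D\doteq q\delta_t+\phi_U(w_t,S_{t+1})-\phi_U(w_t,S_t),\qquad
\Gamma\doteq\psi^2+q^2\,\I\{q\ne v\}+\sigma v^2 .
\end{gather*}
Considering $q=v$ and $q\ne v$ separately gives
\begin{equation}\label{eq:Gamma}
\Gamma\ge\psi^2+\sigma q^2 .
\end{equation}
\begin{lemma}\label{lem:drift}
If $\norm{w_t}_X\ge B$ and $U$ is active at $w_t$, then $\E_t[D]\le-\frac\vartheta4\E_t[\Gamma]$ and $\E_t|D|\le\frac65\E_t[\Gamma]$.
\end{lemma}
This is proved in Section~\ref{pf:drift}.
\begin{remark}
Lemma~\ref{lem:drift} is the source of the linear dependence on the horizon. The error $w_t-u$ contributes a term of size $m|\psi|$ to $D$. If $q=v'$, this term already carries a factor $1-\gamma$. Otherwise $|q-v'|$ is much larger than $m$, because $\fZ$ contains the differences, and $\Gamma$ absorbs the term. So $K$ need not grow with the horizon, and $1/(1-\gamma)$ is paid only once, through the rewards and $b$.
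\end{remark}

We apply Theorem~\ref{thm:max} with one process for each of the $N$ proper flats, namely
\[
L_t^U\doteq\frac{\norm{P_U^\perp w_t}^2+2\alpha_t\phi_U(w_t,S_t)}{1-\rho_U^2},\qquad J_t^U\doteq\{x_t\notin U\},\qquad L_{\min}\doteq2B^2 .
\]
Assumption~\ref{A3} holds by \eqref{eq:H}. For the other two, put $\bar\alpha_t\doteq\alpha_t+1-\alpha_{t+1}/\alpha_t$.
\begin{lemma}\label{lem:verify}
At every $t$ with $\bar\alpha_t\le\vartheta\sigma/(1400\chi^2)$, Assumptions~\ref{A1} and \ref{A2} hold with
\[
\omega=\frac1{2\chi^2},\qquad C=12,\qquad c=\frac{2\vartheta}{25},\qquad c'=\frac{4(1-\gamma)}{\chi^2}.
\]
At such $t$, we also have $\norm{w_t}^2\le1.1L_t$ and $L_t\le2\max\{B,\norm{w_t}\}^2$.
\end{lemma}
This is proved in Section~\ref{pf:verify}. These constants give $\theta=\vartheta/300$ and $c'/(2H)=2\beta$. Since $\bar\alpha_t\le\alpha_t+1/(t+t_0)$, there is a $T$ with the stated dependence such that $n+t_0\ge T$ implies
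\[
\sup_{t\ge n}\bar\alpha_t\le\frac{\vartheta\sigma}{1400\chi^2},\qquad
\sum_{t\ge n}e^{-\omega\theta/(2\alpha_t)}\le\frac1{8N},\qquad
6N\cdot1.5^{-\theta/\alpha_n}\le1 .
\]
We invoke Theorem~\ref{thm:max} with $1.5y^2$ in place of $y$. Outside an event of conditional probability at most $y^{-2\theta/\alpha_n}$, we have for all $t\ge n$
\[
\norm{w_t}^2\le1.1L_t\le1.1\cdot1.5y^2\cdot2\max\{B,e^{-\beta\alpha_{n:t}}\norm{w_n}\}^2 .
\]
As $3.3\le4$, this proves (1). For (2), take $n=0$ and
\[
Y\doteq\sup_{k\ge0}\frac{\norm{w_k}}{2\max\{B,e^{-\beta\alpha_{0:k}}\norm{w_0}\}}.
\]
The choice of $T$ ensures $\vartheta/(150\alpha_0)\ge4$, so (1) and Lemma~\ref{lem:tail} give $\E[Y^2]\le2$. The denominator is nonincreasing in $k$, and (2) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:rate}
\begin{proof}
Throughout, $t$ is large and $c_1,c_2,\dots$ are positive constants independent of $t$. Put $Y_t\doteq\sup_{k\ge t}\norm{w_k}/(2B)$. Both $\I\{\Xi_t>0\}$ and $(\Xi_t/(2B))^p$ are at most $Y_t^p\,\I\{Y_t>2\}$, so it suffices to bound the mean of the latter.

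From $|\delta_k|\le C_r+2\norm{w_k}$ and $C_r\le B$, we get $\norm{w_{k+1}}+B\le(1+2\alpha_k)(\norm{w_k}+B)$. Thus $\norm{w_n}\le Be^{c_0+2\alpha_{0:n}}$ on every sample path, where $c_0\doteq\ln(1+\norm{w_0}/B)$. Let $n(t)$ be the largest $n$ such that
\[
(2+\beta)\alpha_{0:n}\le\beta\alpha_{0:t}-c_0 .
\]
Then $n(t)\le t$ and $e^{-\beta\alpha_{n(t):k}}\norm{w_{n(t)}}\le B$ for all $k\ge t$. If $\nu<1$, then $\alpha_{0:t}=\frac{\alpha}{1-\nu}t^{1-\nu}+\fO(1)$, so $n(t)\ge c_1t$. If $\nu=1$, then $\alpha_{0:t}=\alpha\ln t+\fO(1)$, so $n(t)\ge c_1t^{\beta/(2+\beta)}$. Theorem~\ref{thm:radius}(1) at time $n(t)$ and Lemma~\ref{lem:tail} now give, for all $y\ge1$,
\begin{equation}\label{eq:first}
\E\big[Y_t^p\,\I\{Y_t>y\}\big]\le2y^{p-\lambda(t)},\qquad \lambda(t)\doteq\frac{\vartheta}{150\alpha_{n(t)}}\ge c_2\,n(t)^\nu .
\end{equation}
Taking $y=2$ proves (2).

For (1), a second application of Theorem~\ref{thm:radius} removes $\beta$ from the exponent. Let $n\doteq\lceil t/2\rceil$ and $y_t\doteq e^{\beta\alpha_{n:t}}/2$, so that $\ln y_t\ge c_3t^{1-\nu}$. Let $F\doteq\{\norm{w_n}>2By_t\}\in\fF_n$. We have $Y_t\le Y_n$, and $Y_n>y_t$ on $F$. So \eqref{eq:first} at time $n$ gives
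\[
\E[Y_t^p\,\I\{F\}]\le2y_t^{p-\lambda(n)}\le e^{-c_4t}.
\]
Off $F$, we have $e^{-\beta\alpha_{n:k}}\norm{w_n}\le B$ for all $k\ge t$. Theorem~\ref{thm:radius}(1) at time $n$, Lemma~\ref{lem:tail}, and $\alpha_n\le2\alpha_t$ then give
\[
\E\big[Y_t^p\,\I\{Y_t>2\}\,\I\{F^c\}\big]\le2^{1+p-\vartheta/(300\alpha_t)}.
\]
Since $t\alpha_t\to\infty$ and $(\ln2)/300>1/500$, adding the two bounds proves (1). The last claim follows because the events $\{\Xi_t>0\}$ decrease and their probabilities tend to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowradius}}\label{sec:lowradius}
\begin{proof}
In both examples, the features, rewards, and transitions do not depend on the action. Then \eqref{eq:q} is TD(0) under every behavior policy, and Lemma~\ref{lem:td} identifies $w_\infty$. We use the notation of that lemma. Let $e_k$ be the standard basis vectors, and let $\eta\in(0,1/2)$.

(1) The states are $1,\dots,d$ and $1',\dots,d'$, with $x(k)=e_k/\Lambda$ and $x(k')=e_k$. All coordinates are multiples of $1/\Lambda$, and the vectors $e_k/\Lambda$ have determinant $\Lambda^{-d}$. Hence $\Delta=\Lambda^{-d}$. The reward is $C_r$ in state $1$ and zero elsewhere. From state $1$, the chain moves to $k\in\{2,\dots,d\}$ with probability $\eta^{k-1}$, moves to $d'$ with probability $\eta^d$, and otherwise stays. Each $k\ge2$ moves to $(k-1)'$, and each $k'$ moves to $1$.

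This chain is irreducible and aperiodic, and $\varpi(k')=\eta\varpi(k)$ for every $k$. The equations for $w_\infty$ are therefore
\[
\bar\delta_w(k)+\eta\Lambda\,\bar\delta_w(k')=0,\qquad k=1,\dots,d .
\]
The coefficients of this linear system are continuous in $\eta$. At $\eta=0$, it reads $(1-\gamma)w(1)=\Lambda C_r$ and $w(k)=\gamma\Lambda w(k-1)$ for $k\ge2$, which is nonsingular. So $x(d')^\top w_\infty\to\gamma^{d-1}\Lambda^dC_r/(1-\gamma)$ as $\eta\to0$. Since $\gamma<1$, every sufficiently small $\eta$ works.

(2) Put $h\doteq\sqrt{1-\gamma}\le1/2$. The states are $0,1,2$, with
\[
x(0)=\tfrac12(1,0),\qquad x(1)=\tfrac12(1,1+h),\qquad x(2)=\tfrac12(-1,1-h).
\]
The pairwise determinants are $(1+h)/4$, $(1-h)/4$, and $1/2$. The reward is $C_r$ in state $0$ and zero elsewhere. State $0$ moves to $1$ with probability $\eta^2$ and otherwise stays. State $1$ moves to $2$. State $2$ moves to $0$ with probability $\eta$ and otherwise to $1$. This chain is irreducible and aperiodic, and $\varpi(1)=\varpi(2)=\eta\varpi(0)$. The equations for $w_\infty$ are
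\[
\bar\delta_w(0)+\eta\big(\bar\delta_w(1)-\bar\delta_w(2)\big)=0,\qquad(1+h)\bar\delta_w(1)+(1-h)\bar\delta_w(2)=0 .
\]
Write $w=2(a_1,a_2)$. At $\eta=0$, the equations become
\[
(1-\gamma)a_1=C_r,\qquad(1-\gamma)a_2+h(1+\gamma)(a_1+ha_2)=0 .
\]
This system is nonsingular, and $|2a_2|=\frac{2+2\gamma}{2+\gamma}C_r(1-\gamma)^{-3/2}>C_r(1-\gamma)^{-3/2}$. Again every sufficiently small $\eta$ works.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowrate}}\label{sec:lowrate}
\begin{proof}
Let the two actions have features $1$ and $\gamma/2$ and reward $1$, and let $w_0=1$. Suppose $w_t\ge1$. The first action gives $w_{t+1}=(1-(1-\gamma)\alpha_t)w_t+\alpha_t\ge1$. The second gives $w_{t+1}\ge(1+\gamma^2\alpha_t/4)w_t\ge e^{\gamma^2\alpha_t/5}w_t$. So $w_t\ge1$ for all $t$. The second action is taken throughout any given block of $n$ steps with probability at least $(\epsilon/2)^n$. Fix $y>1$ such that $\fB'\subset(-\infty,y-1]$.

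If $\nu<1$, let $n\doteq\lceil5\ln y/(\gamma^2\alpha_t)\rceil$, which is at most $t$ for large $t$. Taking the second action at times $t-n,\dots,t-1$ forces $w_t\ge y$.

If $\nu=1$, suppose that the second action is taken at times $0,\dots,n-1$, where $1\le n\le t$. Whatever happens afterwards,
\[
w_t\ge\prod_{k<n}\Big(1+\frac{\gamma^2\alpha_k}4\Big)\prod_{n\le k<t}\big(1-(1-\gamma)\alpha_k\big)\ge c_1\,n^{\alpha(1-\gamma/2)^2}\,t^{-\alpha(1-\gamma)},
\]
where $c_1>0$ is independent of $n$ and $t$ because $\sum_k\alpha_k^2<\infty$. For a large constant $c_2$, the choice $n=\lceil c_2t^\zeta\rceil$ forces $w_t\ge y$, and $n\le t$ for large $t$.
\end{proof}

\section{Conclusion}
We have determined the worst-case size of the bounded set of linear $Q$-learning up to a factor $2^{\fO(d)}$. It is the tabular scale $C_r/(1-\gamma)$ divided by a determinant of features and feature differences, whatever the transition kernel is. For $\nu<1$, the iterates approach this set at the optimal order $\exp(-\Theta(1/\alpha_t))$. The best base of the factor $2^{\fO(d)}$ remains open, as does the exact power of $t$ in the rate for $\nu=1$.

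\begin{thebibliography}{99}\small
\bibitem[Agrawal et al.(2026)]{agrawal2026} S.~Agrawal, S.~T. Maguluri, and M.~Zubeldia. Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999, 2026.
\bibitem[Aharoni et al.(1984)]{aharoni1984} R.~Aharoni, P.~Duchet, and B.~Wajnryb. Successive projections on hyperplanes. \emph{J. Math. Anal. Appl.}, 103:134--138, 1984.
\bibitem[Amaldi and Hauser(2005)]{amaldi2005} E.~Amaldi and R.~Hauser. Boundedness theorems for the relaxation method. \emph{Mathematics of Operations Research}, 2005.
\bibitem[Baird(1995)]{baird1995} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. In \emph{ICML}, 1995.
\bibitem[Block and Levin(1970)]{block1970} H.~D. Block and S.~A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. \emph{Proc. Amer. Math. Soc.}, 26:229--235, 1970.
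\bibitem[Chen et al.(2025)]{chen2025} Z.~Chen, S.~T. Maguluri, and M.~Zubeldia. Concentration of contractive stochastic approximation: Additive and multiplicative noise. \emph{Annals of Applied Probability}, 2025.
\bibitem[Hajek(1982)]{hajek1982} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 1982.
\bibitem[Kushner and Yin(2003)]{kushner2003} H.~Kushner and G.~Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.
\bibitem[Lee and Orabona(2025)]{lee2025} W.-C. Lee and F.~Orabona. A robust $\widetilde{\fO}(1/\sqrt T)$ rate for unprojected TD learning with linear function approximation. arXiv:2506.01052, 2025.
\bibitem[Liu and Olshevsky(2021)]{liu2021} R.~Liu and A.~Olshevsky. Temporal difference learning as gradient splitting. In \emph{ICML}, 2021.
\bibitem[Liu et al.(2025)]{liu2025} X.~Liu, Z.~Xie, and S.~Zhang. Linear $Q$-learning does not diverge in $L^2$: Convergence rates to a bounded set. In \emph{ICML}, 2025. arXiv:2501.19254.
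\bibitem[Liu et al.(2026)]{liu2026} X.~Liu, Z.~Xie, and S.~Zhang. Extensions of Robbins-Siegmund theorem with applications in reinforcement learning. \emph{JMLR}, 27, 2026. arXiv:2509.26442.
\bibitem[Mehta and Meyn(2026)]{mehta2026} P.~Mehta and S.~Meyn. Optimistic training and convergence of Q-learning. arXiv:2602.06146, 2026.
\bibitem[Meyn(2024)]{meyn2024} S.~Meyn. The projected Bellman equation in reinforcement learning. \emph{IEEE Transactions on Automatic Control}, 2024.
\bibitem[Ollivier(2018)]{ollivier2018} Y.~Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv preprint, 2018.
\bibitem[Tsitsiklis and Van Roy(1996)]{tsitsiklis1996} J.~N. Tsitsiklis and B.~Van Roy. Feature-based methods for large scale dynamic programming. \emph{Machine Learning}, 1996.
\bibitem[Tsitsiklis and Van Roy(1997)]{tsitsiklis1997} J.~N. Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 1997.
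\bibitem[Watkins and Dayan(1992)]{watkins1992} C.~Watkins and P.~Dayan. Q-learning. \emph{Machine Learning}, 1992.
\end{thebibliography}

\appendix
\section{Auxiliary Lemmas}
\begin{lemma}[Finite-state TD(0) case of Theorem~1 of \citealp{tsitsiklis1997}]\label{lem:td}
Let $\{S_t\}$ be a finite, irreducible, and aperiodic chain with kernel $p$ and stationary distribution $\varpi$. Let the features $x(s)$ span $\R^d$. Let $\{\alpha_t\}$ be deterministic, positive, and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then linear TD(0) converges a.s.\ to the unique solution of $\sum_s\varpi(s)\bar\delta_w(s)x(s)=0$, where
\[
\bar\delta_w(s)\doteq r(s)+\gamma\sum_{s'}p(s'|s)x(s')^\top w-x(s)^\top w .
\]
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $Y\ge0$ satisfy $\Pb(Y>y)\le y^{-\lambda}$ for all $y\ge1$, where $\lambda\ge2p>0$. Then $\E[Y^p]\le2$, and $\E[Y^p\,\I\{Y>y\}]\le2y^{p-\lambda}$ for all $y\ge1$.
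\end{lemma}
\begin{proof}
For $y\ge1$, we have $\int_y^\infty pz^{p-1}\Pb(Y>z)\,dz\le\frac p{\lambda-p}y^{p-\lambda}\le y^{p-\lambda}$. The first mean is at most $1$ plus this integral at $y=1$. The second equals $y^p\Pb(Y>y)$ plus this integral.
\end{proof}

\begin{lemma}\label{lem:check}
(i) Condition \eqref{eq:oldeps} implies $\epsilon<1-\gamma^2$. If also $\gamma\ge1/2$, then $\vartheta\ge1/3$.\\
(ii) If $\epsilon<1-\gamma^2$ and $\kappa_0\ge\chi\ln|\fA|/(1-\gamma)$, then \eqref{eq:tamed} satisfies Assumption~\ref{asp:mu} with $b=(1-\gamma)/\chi$.\\
(iii) If Assumption~\ref{asp:x} holds, the uniformly random policy induces an irreducible chain, and $\mu_t(a)\ge\epsilon/|\fA|>0$ for all $t$ and $a$, then $H<\infty$.
\end{lemma}
\begin{proof}
(i) The denominator in \eqref{eq:oldeps} lies in $[1/2,1]$. The upper end gives $\epsilon<1-\frac{\gamma^2}{(1-\gamma)^2+\gamma^2}\le1-\gamma^2$. The lower end gives $\frac{\epsilon}{1-\gamma^2}<\frac{2(1-\gamma)}{1+\gamma}$, which is at most $2/3$ for $\gamma\ge1/2$.

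(ii) For $\pi(a)\propto e^{\kappa Q_a}$, we have
\[
\sum_a\pi(a)Q_a-\frac1\kappa\sum_a\pi(a)\ln\pi(a)=\frac1\kappa\ln\sum_ae^{\kappa Q_a}\ge\max_aQ_a .
\]
The entropy of $\pi$ is at most $\ln|\fA|$. Hence the softmax part of \eqref{eq:tamed} has an expected gap of at most $(1+\norm{w_t})\ln|\fA|/\kappa_0$.

(iii) Every proper subspace misses some $x(s,a)$. Let $p_{\min}$ be the smallest positive transition probability. After any history, the pair $(s,a)$ is taken within $|\fS|$ steps with probability at least $(\epsilon p_{\min}/|\fA|)^{|\fS|}$. So $H\le|\fS|\,(|\fA|/(\epsilon p_{\min}))^{|\fS|}$.
\end{proof}

\section{Proofs in Section~\ref{sec:radius}}
\subsection{Proof of Lemma~\ref{lem:geo}}\label{pf:geo}
\begin{proof}
Let $U$ be a proper flat and $z\in\fZ\setminus U$. Put $U'\doteq U+\R z$ and $\hat z\doteq P_U^\perp z$, so that $0<\norm{\hat z}\le2$. Appending $z$ to a minimizing basis of $U$ shows that $\Delta(U')\le\Delta(U)\norm{\hat z}$. Therefore
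\begin{equation}\label{eq:rho}
\norm{\hat z}\,\rho_{U'}\ge K\rho_U,\qquad\text{and in particular}\qquad\rho_{U'}\ge20\rho_U .
\end{equation}
Every flat lies on a chain of such extensions from $\{0\}$ to $\R^d$. Since $\rho_{\{0\}}=1/\chi$ and $\rho_{\R^d}=1$, part (i) follows.

For (ii), write $\ell\doteq\norm w_X$. Every flat $W$ satisfies $\norm{P_W^\perp w}^2\le(1-\rho_W^2)\ell^2$. This includes $W=\R^d$, where both sides vanish. Taking $W=\{0\}$ and using that $U$ is active, we get
\[
\norm{w-u}^2=\norm w^2-\norm u^2\le(1-\chi^{-2})\ell^2-(1-\rho_U^2-\chi^{-2})\ell^2=m^2 .
\]
Taking $W=U'$ and using $\chi^{-1}\le\rho_U$, we get
\[
\frac{(z^\top u)^2}{\norm{\hat z}^2}=\norm u^2-\norm{P_{U'}^\perp w}^2\ge(\rho_{U'}^2-2\rho_U^2)\ell^2 .
\]
By \eqref{eq:rho} and $\norm{\hat z}\le2$, it follows that $(z^\top u)^2\ge(K^2-8)m^2\ge(40m/\vartheta)^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}\label{pf:drift}
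\begin{proof}
Put $\eta\doteq\vartheta/40$, $m\doteq\rho_U\norm{w_t}_X>0$, $I\doteq\I\{q\ne v\}$, and
\[
f\doteq x_t^\top w_t-q,\qquad g\doteq V(w_t,S_t)-v,\qquad g'\doteq V(w_t,S_{t+1})-v' .
\]
By Lemma~\ref{lem:geo}(ii), $|f|,|g|,|g'|\le m$. Each of $q$, $v$, $v'$, $v-q$, and $q-v'$ equals $z^\top u$ for some $z\in\fZ$, and $z^\top u=0$ when $z\in U$. The same lemma thus shows that
\begin{equation}\label{eq:dich}
\text{each of }q,\ v,\ v',\ v-q,\ q-v'\text{ is zero or has absolute value at least }m/\eta .
\end{equation}
In particular, $m|q|\le\eta q^2$ and $m|v|\le\eta v^2$. Note also that $m$ and $v$ are $\fF_t$-measurable, so $\sigma v^2\le\E_t[\Gamma]$.

\textbf{Step 1: The behavior policy.} Let $G\doteq V(w_t,S_t)-x_t^\top w_t=(v-q)+(g-f)\ge0$. We have $m\ge\norm{w_t}_X/\chi\ge\max\{B,\norm{w_t}\}/\chi$ and $1-\gamma\le\sigma$. Hence $C_r+b\le\sigma m$, and by Assumption~\ref{asp:mu}, the mean of $G$ under $\pi_t$ is at most $2\sigma m$. If $I=1$, then $v>q$, and \eqref{eq:dich} gives
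\begin{equation}\label{eq:G}
G\ge m/\eta-2m\ge m/(2\eta)\ge2m .
\end{equation}
Using Markov's inequality under $\pi_t$ and $\epsilon=(1-\vartheta)\sigma$, we obtain
\begin{align}
\E_t[Iv^2]&\le(\epsilon+4\eta\sigma)v^2\le(1-\vartheta+4\eta)\E_t[\Gamma],\label{eq:I}\\
\E_t[\min\{G,2m\}]&\le2m\epsilon+2\sigma m\le4\sigma m.\label{eq:minG}
\end{align}

\textbf{Step 2: An identity.} By definition, $\delta_t=R_{t+1}+\gamma(v'+g')-(q+f)$ and
\[
\phi_U(w_t,S_t)=-\gamma^2\big(\tfrac12v^2+vg\big),\qquad\phi_U(w_t,S_{t+1})=-\gamma^2\big(\tfrac12v'^2+v'g'\big).
\]
Substituting these into $D$ and using $q^2=v^2-Iv^2+Iq^2$ gives
\begin{equation}\label{eq:D}
D=-\tfrac12\psi^2-\tfrac12q^2+\tfrac{\gamma^2}2v^2+E_1+E_2+E_3=-\tfrac12\Gamma+\tfrac12Iv^2+E_1+E_2+E_3,
\end{equation}
where $E_1\doteq qR_{t+1}$, $E_2\doteq\gamma g'\psi$, and $E_3\doteq\gamma^2vg-qf$.

\textbf{Step 3: The error terms.} By \eqref{eq:Gamma}, $|E_1|\le\sigma m|q|\le\eta\sigma q^2\le\eta\Gamma$.

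If $q=v'$, then $\psi=(1-\gamma)q$, so $|E_2|\le\sigma m|q|\le\eta\Gamma$. If $q\ne v'$, then \eqref{eq:dich} and $\gamma(q-v')=\psi-(1-\gamma)q$ give $\gamma m\le\eta(|\psi|+\sigma|q|)$. In that case $|E_2|\le\eta(\psi^2+\sigma|q\psi|)\le2\eta\Gamma$ by \eqref{eq:Gamma}.

Finally, write $E_3=-\sigma vg+(vg-qf)$. The first term is at most $\eta\sigma v^2$ in absolute value. If $I=0$, then $G=g-f\le2m$ and $vg-qf=vG$. If $I=1$, then $|vg-qf|\le m|v|+\eta q^2$, and $\min\{G,2m\}=2m$ by \eqref{eq:G}. In both cases,
\[
|E_3|\le\eta(\sigma v^2+Iq^2)+|v|\min\{G,2m\}.
\]
By \eqref{eq:minG}, the last term has conditional mean at most $4\sigma m|v|\le4\eta\sigma v^2$. So $\E_t|E_3|\le5\eta\E_t[\Gamma]$.

\textbf{Step 4: Conclusion.} Step 3 gives $\E_t[|E_1|+|E_2|+|E_3|]\le8\eta\E_t[\Gamma]$. With \eqref{eq:I} and \eqref{eq:D}, we get
\[
\E_t[D]\le\big(-\tfrac\vartheta2+10\eta\big)\E_t[\Gamma]=-\tfrac\vartheta4\E_t[\Gamma],\qquad
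\E_t|D|\le(1+8\eta)\E_t[\Gamma]\le\tfrac65\E_t[\Gamma].\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:verify}}\label{pf:verify}
\begin{proof}
Write $\ell\doteq\norm{w_t}_X$. Lemma~\ref{lem:geo}(i) gives $\chi\ge20$, so $\omega\le1/800$ and $c'\le C/2$. The hypothesis gives $\alpha_t\le\omega/700$.

The functions $V(w,s)$ and $V(P_U^\perp w,s)$ are $1$-Lipschitz in $w$ and vanish at $w=0$. So $\phi_U(\cdot,s)$ is $3\gamma^2\varrho$-Lipschitz on the ball $\{\norm w\le\varrho\}$. Moreover,
\[
|\phi_U(w,s)|\le\gamma^2\big(\tfrac12\norm{P_U^\perp w}^2+\norm{P_U^\perp w}\,\norm{w-P_U^\perp w}\big)\le\gamma^2\norm w^2 .
\]
It follows that
\begin{equation}\label{eq:close}
\Big|L_t^U-\frac{\norm{P_U^\perp w_t}^2}{1-\rho_U^2}\Big|\le3\alpha_t\ell^2,\qquad\Big|\max_UL_t^U-\ell^2\Big|\le3\alpha_t\ell^2 .
\end{equation}
Together with Lemma~\ref{lem:geo}(i), this proves the two comparisons between $L_t$ and $\norm{w_t}$.

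\textbf{Assumption~\ref{A1}.} Put $\hat\ell\doteq\max\{\ell,B\}$, so that $\hat\ell^2\le2L_t$. We have $|\delta_t|\le C_r+2\norm{w_t}\le3\hat\ell$, and hence $\norm{w_{t+1}-w_t}\le3\alpha_t\hat\ell$. Therefore
\[
(1-\rho_U^2)(L_{t+1}^U-L_t^U)\le(6\alpha_t+9\alpha_t^2)\hat\ell^2+2\alpha_t\big(1+(1+3\alpha_t)^2\big)\hat\ell^2\le11\alpha_t\hat\ell^2 .
\]
Thus $L_{t+1}^U-L_t^U\le24\alpha_tL_t\le\frac\omega2L_t$.

\textbf{Assumption~\ref{A2}.} Suppose that $L_t^U\ge(1-\omega)L_t$. By \eqref{eq:close}, $(1+3\alpha_t)\ell^2\ge2(1-\omega)B^2$, so $\ell\ge B$ and $\hat\ell=\ell$. Also by \eqref{eq:close},
\[
\frac{\norm u^2}{1-\rho_U^2}\ge\big((1-\omega)(1-3\alpha_t)-3\alpha_t\big)\ell^2\ge(1-\chi^{-2})\ell^2 .
\]
So $U$ is active at $w_t$, and both Lemma~\ref{lem:drift} and \eqref{eq:dich} apply. The $\fF_t$-measurable quantity $W\doteq(1-\rho_U^2)L_t^U$ lies in $[0.9\ell^2,1.1\ell^2]$. Expanding $\norm{P_U^\perp w_{t+1}}^2$ gives $\xi=2(D+D')/W$, where
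\[
D'\doteq\tfrac12\alpha_t\delta_t^2\norm{P_U^\perp x_t}^2+\Big(\frac{\alpha_{t+1}}{\alpha_t}\phi_U(w_{t+1},S_{t+1})-\phi_U(w_t,S_{t+1})\Big).
\]
The first term of $D'$ is at most $\frac92\alpha_t\ell^2$. By the bounds on $\phi_U$ with $\varrho=2\ell$, the second is at most $18\gamma^2\bar\alpha_t\ell^2$ in absolute value.

If $q=0$, then $x_t\in U$ by Lemma~\ref{lem:geo}(ii). The first term then vanishes and $P_U^\perp w_{t+1}=u$. If in addition $v'=0$, both values of $\phi_U$ in $D'$ vanish too. By \eqref{eq:dich}, a nonzero $q$ or $v'$ has absolute value at least $40\ell/(\vartheta\chi)\ge\ell/\chi$. Hence
\[
|D'|\le23\bar\alpha_t\ell^2\big(\I\{q\ne0\}+\gamma^2\I\{v'\ne0\}\big)\le23\bar\alpha_t\chi^2(q^2+\gamma^2v'^2).
\]
By \eqref{eq:Gamma}, $q^2+\gamma^2v'^2\le3q^2+2\psi^2\le3\Gamma/\sigma$. The hypothesis on $\bar\alpha_t$ then gives $|D'|\le\vartheta\Gamma/20$.

We have $|D|\le5\ell^2$ and $\Gamma\le6\ell^2$, so $|\xi|\le2\cdot5.3/0.9\le12$. Lemma~\ref{lem:drift} gives
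\[
\E_t[D+D']\le-\tfrac\vartheta5\E_t[\Gamma],\qquad\E_t|D+D'|\le\tfrac54\E_t[\Gamma].
\]
On $J_t^U$, Lemma~\ref{lem:geo} gives $|q|\ge40\ell/(\vartheta\chi)$, so $\E_t[\Gamma]\ge1600\sigma\ell^2(\vartheta\chi)^{-2}\Pb_t(J_t^U)$. Splitting $\frac\vartheta5\E_t[\Gamma]$ into two equal parts yields
\[
\E_t[D+D']\le-\frac{2\vartheta}{25}\E_t|D+D'|-\frac{160(1-\gamma)\ell^2}{\chi^2}\Pb_t(J_t^U).
\]
Multiplying by $2/W$ and using $W\le1.1\ell^2$, we conclude that $\E_t[\xi]\le-c\,\E_t|\xi|-c'\,\Pb_t(J_t^U)$.
\end{proof}

\end{document}
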